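# Sharp stability bounds for a projection method with inertial extrapolation step for monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial projected Dai–Yuan method of Ibrahim, Kumam, Abubakar and Abubakar (J. Inequal. Appl. 2021:189) allows any cap $\theta<1$ on the inertial factor, and lowers the factor through a safeguard. We determine how far its iterates can move from a solution when both starting points lie within distance $\delta$ of it. For mappings that are monotone and Lipschitz continuous on the whole space, the worst-case distance has order $\delta$ if $\theta\le1/3$. If $1/3<\theta<1$, it is asymptotic to $\sqrt{\Gamma(\theta)/\log(1/\delta)}$, with an explicit constant $\Gamma(\theta)$. The same asymptotic formula holds for gradients of smooth strongly convex functions, provided that the dimension and the condition number may grow as $\delta\to0$. For every $\theta\in(1/3,1)$ we also construct a smooth strongly convex function on which the method cycles if the safeguard is removed. Rescaled copies of it force the safeguarded method, with its largest admissible factors, to take at least $c/\varepsilon$ iterations to reach residual $\varepsilon$.

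**Keywords:** Inertial algorithm; Monotone equations; Projection method; Stability; Lower bound

## 1 Introduction

This paper concerns the stability of an inertial method for the problem

$$\text{find } x\in\mathcal C \text{ such that } h(x)=0, \tag{1}$$

where $\mathcal C\subset\mathbb R^n$ is closed and convex, and $h:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous.

Many derivative-free methods for (1) use the scheme of Solodov and Svaiter [2]. A line search finds a hyperplane that separates the current point from the solutions, and the point is projected onto it. Liu and Feng [4] combined this scheme with a direction of Dai–Yuan type [5]. Such methods never increase the distance to a solution, so a good starting point is never lost.

Inertial extrapolation, which goes back to Polyak [6], gives up this property in the hope of faster convergence. The step is taken from $x_k+\theta_k(x_k-x_{k-1})$ instead of $x_k$. For convex minimization, Alvarez [7] showed that the inertial proximal method with constant parameters converges for every inertial factor below 1. For monotone operators, Alvarez and Attouch [8] gave two sufficient conditions; see [9] for hyperplane projections. One asks for nondecreasing factors bounded by a constant below $1/3$. The other asks for $\theta_k\le\theta<1$ and $\sum\theta_k\|x_k-x_{k-1}\|^2<\infty$.

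Ibrahim, Kumam, Abubakar and Abubakar [1] added inertia to the Liu–Feng direction and used the line search of [3]. Their method, IPDY, enforces the second condition by the safeguard $\theta_k\|x_k-x_{k-1}\|^2\le k^{-2}$. They take $\theta=0.8$ in experiments, most of which are gradient equations. Their Lemma 4.5 bounds the iterates by an unspecified constant. The standard estimate of [8] makes this constant explicit, but the resulting bound does not tend to zero when the starting points approach a solution.

We therefore ask: *how far from a solution can IPDY go when it starts within distance $\delta$ of it, and does strong convexity improve the answer?*

Let $\Omega(\delta)$ be the worst-case distance. We prove that $\Omega(\delta)\le\sqrt5\,\delta$ for $\theta\le1/3$. For $1/3<\theta<1$ we prove that

$$\lim_{\delta\to0}\Omega(\delta)^2\log\frac1\delta=\Gamma(\theta):=\frac{3\theta-1}{2\theta(1-\theta)}\log\frac{8\theta^2}{6\theta-1-\theta^2}. \tag{2}$$

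For example, $\Gamma(0.8)\approx2.11$. The limit does not depend on the other parameters of the method. It is unchanged if we allow only unconstrained equations $\nabla f(x)=0$ with $f$ smooth and strongly convex. In these examples the dimension and the condition number are allowed to grow as $\delta\to0$. We also show, with a single function for each choice of parameters, that the safeguard can be dropped for smooth strongly convex problems if and only if $\theta\le1/3$.

It is known that inertia can slow down or destroy the convergence of fixed-point iterations [10, 11]. The heavy ball method can cycle on strongly convex functions [13, 14], and we borrow from [14] the use of a regular polygon as a cycle. Later work on inertial derivative-free methods, such as [12], gives convergence theorems and complexity upper bounds. We know of no earlier determination of the worst-case excursion of a safeguarded inertial method. Nor do we know of an earlier proof that $1/3$ is the exact threshold for such a line search method on gradient equations.

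Section 2 contains an interpolation lemma. Section 3 recalls the method and gives conditions under which it follows a prescribed path. Section 4 proves (2), and Section 5 gives examples in fixed dimension.

## 2 Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$ when convenient; $x^Ty$ always denotes the real inner product. The projection onto $\mathcal C$ satisfies

$$\|P_{\mathcal C}(x)-y\|^2\le\|x-y\|^2-\|x-P_{\mathcal C}(x)\|^2,\qquad y\in\mathcal C. \tag{3}$$

**Definition 2.1** The class $\mathcal F_n$ consists of the functions $f\in C^\infty(\mathbb R^n)$ with $I\preceq\nabla^2f\preceq LI$ everywhere, for some finite $L$.

**Definition 2.2** Put $y_0=0$. A list $y_1,\dots,y_M$ is a *chain* with *normals* $n_1,\dots,n_M$ if

$$n_i^T(y_i-y_j)>0\qquad\text{for all }0\le j<i\le M.$$

The next lemma turns a chain into a convex function. Building smooth convex counterexamples from nested convex sets is an idea of Bolte and Pauwels [15]. We need only an elementary finite version.

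**Lemma 2.3** *Let $y_1,\dots,y_M$ be a chain with normals $n_i$. For some indices $i$, let a point $y_i'\notin\operatorname{conv}\{y_0,\dots,y_i\}$ be given. Suppose that $n_i(t)\to n_i$ as $t\to\infty$ along some sequence. Then, for all large $t$ in this sequence, there is $f\in\mathcal F_n$ with*

$$\nabla f(0)=0,\qquad\nabla f(y_i)=t^in_i(t),\qquad f(y_i')>f(y_i).$$

*Proof* Fix a smooth convex $\psi:\mathbb R\to\mathbb R$ with $\psi=0$ on $(-\infty,-1]$, $\psi'(0)=1$, and $\psi'=2$ on $[1,\infty)$. Note that $\psi(s)\ge\max\{0,s\}$. Choose an affine function $\varphi_i$ that is negative at $y_0,\dots,y_i$ and positive at $y_i'$. If no $y_i'$ is given, take $\varphi_i=-1$. Starting from $f_0(x)=\frac12\|x\|^2$, define

$$b_i=t^in_i(t)-\nabla f_{i-1}(y_i),\qquad f_i(x)=f_{i-1}(x)+\psi\big(b_i^T(x-y_i)\big)+\psi\big(t^i\varphi_i(x)\big).$$

By induction, $f_i$ and $\nabla f_i$ are $O(t^i)$ on bounded sets, and $b_i/t^i\to n_i$. For large $t$, the first added term therefore vanishes near $y_0,\dots,y_{i-1}$, and the second vanishes near $y_0,\dots,y_i$. Hence $f=f_M\in\mathcal F_n$ has the required gradients. Finally, $f(y_i)=f_{i-1}(y_i)+\psi(0)=O(t^{i-1})$, while $f(y_i')\ge t^i\varphi_i(y_i')$. □

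## 3 The method

We recall Algorithm 1 of [1], with its direction written as one formula. We write $s_+=\max\{s,0\}$.

**Algorithm 1** (IPDY)

**(S.0)** Fix $a\in(0,1]$, $r,\theta\in(0,1)$, $\sigma,c_0>0$ and $Tol\in[0,1)$. Choose $x_0,x_1\in\mathcal C$ and set $k=1$.

**(S.1)** Put $v_k=x_k-x_{k-1}$ and $w_k=x_k+\theta_kv_k$, where

$$0\le\theta_k\le\tilde\theta_k:=\min\{\theta,\ k^{-2}\|v_k\|^{-2}\},$$

and $\tilde\theta_k=\theta$ if $v_k=0$.

**(S.2)** Put $h_k=h(w_k)$, and stop if $\|h_k\|\le Tol$. Set $d_1=-h_1$ and, for $k\ge2$,

$$d_k=-c_0h_k+\frac{\|h_k\|^2d_{k-1}-(h_k^Td_{k-1})h_k}{\|d_{k-1}\|^2+\big(d_{k-1}^T(h_k-h_{k-1})\big)_+}. \tag{4}$$

**(S.3)** Put $z_k=w_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{a,ar,ar^2,\dots\}$ with

$$-h(w_k+\alpha d_k)^Td_k\ge\sigma\alpha\|h(w_k+\alpha d_k)\|\,\|d_k\|^2. \tag{5}$$

**(S.4)** Stop if $h(z_k)=0$, or if $z_k\in\mathcal C$ and $\|h(z_k)\|\le Tol$. Otherwise set

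$$\hat x_{k+1}=w_k-\frac{h(z_k)^T(w_k-z_k)}{\|h(z_k)\|^2}h(z_k),\qquad x_{k+1}=P_{\mathcal C}(\hat x_{k+1}),$$

increase $k$ by one, and return to (S.1).

The *unsafeguarded method* is the same algorithm with $\theta_k=\theta$ for all $k$.

*Remark 3.1* The fraction in (4) is orthogonal to $h_k$, and it vanishes when $d_{k-1}$ is parallel to $h_k$. For $k\ge2$,

$$h_k^Td_k=-c_0\|h_k\|^2,\qquad c_0\|h_k\|\le\|d_k\|\le c_0\|h_k\|+\frac{\|h_k\|^2}{\|d_{k-1}\|}. \tag{6}$$

Since $w_k$ and $z_k$ may leave $\mathcal C$, we impose the hypotheses on the whole space, as in the problem statement of [1].

**Assumption 1** Problem (1) has a solution, and $h$ is monotone and Lipschitz continuous on $\mathbb R^n$.

**Definition 3.2** Fix the parameters in (S.0). Let $\Omega(\delta)$ be the supremum of $\|x_k-x^*\|$ over all dimensions, all problems satisfying Assumption 1, all solutions $x^*$, and all iterates of runs with $\|x_0-x^*\|,\|x_1-x^*\|\le\delta$. Let $\Omega_\nabla(\delta)$ be the same supremum restricted to $\mathcal C=\mathbb R^n$, $h=\nabla f$ with $f\in\mathcal F_n$, and $\theta_k=\tilde\theta_k$.

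The main obstacle to prescribing a run is the memory term in (4). We control it by making consecutive step sizes very different.

**Lemma 3.3** *Let $x_0,\dots,x_{N+1}$ and $z_1,\dots,z_N$ be points of $\mathbb R^n$. For $1\le k\le N$ put*

$$w_k=x_k+\theta(x_k-x_{k-1}),\qquad u_k=w_k-x_{k+1},\qquad p_k=w_k-z_k.$$

*Suppose that the following hold.*

- **(R1)** *$u_k^Tz_k=u_k^Tx_{k+1}$ and $0<\sigma\|p_k\|^2\le\|u_k\|$.*
- **(R2)** *The $2N$ points $z_k,w_k$ can be listed as a chain with the following normals. The normal of $z_k$ is $u_k$. The normal of $w_k$ is $p_{k-1}$ if $k\ge2$ and $w_{k-1}$ is listed before $w_k$, and is $p_k$ otherwise.*
- **(R3)** *The point $w_k-p_k/r$ lies outside the convex hull of $0$, $z_k$ and the points listed before $z_k$.*

*Then there is $f\in\mathcal F_n$ with minimizer $0$ such that the unsafeguarded method, with $h=\nabla f$ and $\mathcal C=\mathbb R^n$, generates these points from $x_0,x_1$. Moreover:*

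- *$\|h(w_k)\|\ge1$ and $\|h(z_k)\|\ge1$;*
- *every trial point $y$ rejected at step $k$ satisfies $h(y)^Td_k>0$;*
- *$h(w_k)$ is parallel to $p_k$ whenever $p_k$ is a positive multiple of $p_{k-1}$.*

*Proof* Let $t\to\infty$ through the powers of $1/r$. If $w_k$ has position $i$ in the chain, put $\alpha_k=at^{-i}$. We seek $h(w_k)=g_k/\alpha_k$ such that $d_k=-p_k/\alpha_k$. Thus $g_1=p_1$. For $k\ge2$, with $\epsilon=\alpha_{k-1}/\alpha_k$, equation (4) becomes

$$p_k=c_0g_k+\epsilon\,\frac{\|g_k\|^2p_{k-1}-(g_k^Tp_{k-1})g_k}{\|p_{k-1}\|^2+\big(p_{k-1}^T(g_{k-1}-\epsilon g_k)\big)_+}. \tag{7}$$

We show by induction that (7) has a solution tending to a positive multiple of the normal of $w_k$. If $p_k$ is a positive multiple of $p_{k-1}$, take $g_k=p_k/c_0$. Otherwise there are two cases.

Suppose that $w_k$ is listed before $w_{k-1}$. Then $\epsilon\to0$. The denominator in (7) is at least $\|p_{k-1}\|^2$. Brouwer's theorem, applied on the unit ball around $p_k/c_0$, gives a solution $g_k=p_k/c_0+O(\epsilon)$.

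Suppose that $w_{k-1}$ is listed before $w_k$. Then $\epsilon\to\infty$. Since $u_k^T(z_k-w_k)=-\|u_k\|^2<0$, the point $z_k$ is also listed before $w_k$, so $p_{k-1}^Tp_k>0$. Take orthonormal coordinates in the plane of these two vectors such that $p_{k-1}=(P,0)$ and $p_k=(b_1,b_2)$, with $P,b_1>0$. For $g_k=(g,s/\epsilon)$, equation (7) without the positive part reads

$$b_1=c_0g+\frac{s^2}{P\epsilon},\qquad b_2=\frac{c_0s}{\epsilon}-\frac{gs}{P}.$$

At $1/\epsilon=0$ this system has a solution with $g=b_1/c_0$ and nonsingular Jacobian. The implicit function theorem gives solutions $g_k\to(b_1/c_0,0)$. Since $g_{k-1}$ stays bounded, the positive part does vanish for large $t$. This completes the induction.

Lemma 2.3 now gives $f$ such that $\nabla f(w_k)=g_k/\alpha_k$, $\nabla f(z_k)$ is a positive multiple of $u_k$, and $f(w_k-p_k/r)>f(z_k)$. All these gradients have norm at least 1 when $t$ is large.

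By convexity, $h(w_k+\alpha d_k)^Td_k>0$ for every $\alpha\ge\alpha_k/r$, so these steps are rejected. At $\alpha=\alpha_k$, condition (5) reads $\|u_k\|\ge\sigma\|p_k\|^2$, which holds. Since $u_k^Tp_k=\|u_k\|^2$, step (S.4) returns $w_k-u_k=x_{k+1}$. □

## 4 Stability result

The worst runs have two phases. The distance first grows geometrically, until the steps reach the size permitted by the safeguard. Its square then grows by a multiple of $k^{-2}$ per step. Lemmas 4.1 and 4.2 bound the two rates, and Lemmas 4.3 and 4.4 show that one run can approach both bounds.

Translate a solution to $0$, and put $t_k=\theta_k/\theta\in[0,1]$. The vector $w_k-\hat x_{k+1}$ is a nonnegative multiple of $h(z_k)$, and $h(z_k)^T\hat x_{k+1}=h(z_k)^Tz_k\ge0$ by monotonicity. Together with (3), this gives

$$\hat x_{k+1}^T(w_k-\hat x_{k+1})\ge0,\qquad\|x_{k+1}\|\le\|\hat x_{k+1}\|\le\|w_k\|,\qquad\|v_{k+1}\|\le\|\hat x_{k+1}-x_k\|. \tag{8}$$

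We first use the energy of [8],

$$V(x,v)=(1-\theta)\|x\|^2+2\theta x^Tv+\theta\|v\|^2.$$

Taking its maximum with the squared distance lets us treat arbitrary factors $\theta_k$.

**Lemma 4.1** *Under Assumption 1, put $E_k=\max\{\|x_k\|^2,\ V(x_k,t_kv_k)/(1-\theta)\}$. Then*

$$E_{k+1}\le E_k+A\,\theta_{k+1}\|v_{k+1}\|^2,\qquad A:=\frac{(3\theta-1)_+}{\theta(1-\theta)}.$$

*Proof* For $w=x+\theta v$ and $\hat x=x+\hat v$, expansion gives

$$\|\hat x\|^2-\theta\|x\|^2+(1-\theta)\|\hat v\|^2=V(x,v)-\theta\|\hat v-v\|^2-2\hat x^T(w-\hat x). \tag{9}$$

The left side equals $V(\hat x,\hat v)-(3\theta-1)\|\hat v\|^2$, and it increases with $\|\hat x\|$ and $\|\hat v\|$. By (8),

$$V(x_{k+1},v_{k+1})\le(1-\theta)E_k+(3\theta-1)\|v_{k+1}\|^2.$$

Also $\|x_{k+1}\|^2\le\|w_k\|^2\le V(x_k,t_kv_k)+\theta\|x_k\|^2\le E_k$, so $V(x_{k+1},0)\le(1-\theta)E_k$. Convexity of $V$ in its second argument now gives

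$$V(x_{k+1},t_{k+1}v_{k+1})\le(1-\theta)E_k+(3\theta-1)t_{k+1}\|v_{k+1}\|^2.$$

The claim follows. □

For $1/3<\theta<1$, put

$$\kappa=\frac{(1+\theta)^2}{8\theta}\in\Big(\frac12,\frac23\Big),\qquad R=\frac{\theta}{1-\kappa}=\frac{8\theta^2}{6\theta-1-\theta^2}>1.$$

Then $\Gamma(\theta)=\frac12A\log R$. Define the positive definite form

$$W(x,v)=\kappa\|x\|^2+(1-\theta)x^Tv+\theta\|v\|^2=\theta\Big\|v+\frac{1-\theta}{2\theta}x\Big\|^2+\frac\theta R\|x\|^2.$$

**Lemma 4.2** *Let $1/3<\theta<1$. Under Assumption 1, the numbers $G_k=\max\{\kappa\|x_k\|^2,\ W(x_k,t_kv_k)\}$ satisfy $G_{k+1}\le RG_k$.*

*Proof* In the notation of (9), expansion gives

$$RW(x,v)-W(\hat x,\hat v)=2\hat x^T(w-\hat x)+\frac\theta R\Big\|\hat x-R\Big(v+\frac{1-\theta}{2\theta}x\Big)\Big\|^2$$

and

$$W(\hat x,\hat v)=\Big(\kappa+\frac{1-\theta}2\Big)\|\hat x\|^2-\frac{1-\theta}2\|x\|^2+\frac{1+\theta}2\|\hat v\|^2.$$

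Hence $W(x_{k+1},v_{k+1})\le RG_k$ by (8).

Next, let $e=\theta+\kappa-1=(3\theta-1)^2/(8\theta)$. Since $\kappa>1/2$ and $2-\kappa>e$,

$$2\theta W(x,v)+(R-2\theta)\kappa\|x\|^2-\kappa\|w\|^2=\frac{\kappa e}{1-\kappa}\|x\|^2-2e\theta x^Tv+(2-\kappa)\theta^2\|v\|^2\ge e\|x-\theta v\|^2.$$

As $R>2\theta$, we obtain $W(x_{k+1},0)\le\kappa\|w_k\|^2\le RG_k$. Convexity of $W$ in its second argument finishes the proof. □

We now construct the second phase of a bad run. Its whole future must stay on one side of each projection hyperplane.

**Lemma 4.3** *Let $1/2<\beta<\theta/(1-\theta)$. Let $\eta>0$ be small enough, depending only on $\beta$ and $\theta$, and put $\eta'=\min\{1,2\beta-1\}\eta$. Suppose that $L_1,\dots,L_J>0$ satisfy $1-\eta\le L_{j+1}/L_j\le1+\eta'$. Define*

$$Q_1=L_1/\eta,\qquad Q_{j+1}=Q_j+(2\beta-1)L_{j+1}.$$

*Then there are linearly independent $\xi_0,\dots,\xi_J\in\mathbb R^{J+1}$ with $\|\xi_j\|^2=Q_j$ and $\|\xi_j-\xi_{j-1}\|^2=L_j$ for $j\ge1$. With $\omega_j=\xi_j+\theta(\xi_j-\xi_{j-1})$, they satisfy, for $1\le j<J$,*

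$$(\omega_j-\xi_{j+1})^T(\xi_{j+1}-y)>0\quad\text{for all }y\in\{0\}\cup\{\omega_i,\xi_{i+1}:j<i<J\}. \tag{10}$$

*Proof* Choose $\nu\in(\theta,1)$ such that $\gamma=\nu^2$ satisfies $\theta(\beta+\gamma)>\beta$ and $(1-\gamma)\beta<1$. By induction $L_j\le\eta Q_j$, because

$$\frac{Q_{j+1}}{L_{j+1}}\ge\frac{1-\eta'}\eta+2\beta-1\ge\frac1\eta.$$

Write $\Delta_j=\xi_j-\xi_{j-1}$. We maintain the extra relation $\xi_j^T\Delta_j=\beta L_j$. A linearly independent initial pair exists when $\beta^2\eta<1$. Given $\xi_0,\dots,\xi_j$, put

$$\mu_j=\frac{\gamma\beta L_j-(\beta-1)L_{j+1}}{Q_j}=\big(1-(1-\gamma)\beta+O(\eta)\big)\frac{L_j}{Q_j}.$$

For small $\eta$ we have $0<\mu_j\le2L_j/Q_j\le(1-\nu)^2$ and

$$\|\gamma\Delta_j-\mu_j\xi_j\|\le(\gamma+2\sqrt\eta)\sqrt{L_j}<\sqrt{L_{j+1}}.$$

We can therefore set $\Delta_{j+1}=\gamma\Delta_j-\mu_j\xi_j+n_j$, where $n_j\ne0$ is orthogonal to $\xi_0,\dots,\xi_j$ and $\|\Delta_{j+1}\|^2=L_{j+1}$. Then $\xi_j^T\Delta_{j+1}=(\beta-1)L_{j+1}$. This gives both $\|\xi_{j+1}\|^2=Q_{j+1}$ and the extra relation.

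Fix $j$, and put $s_i=(\omega_j-\xi_{j+1})^T\xi_i$. Since $\omega_j-\xi_{j+1}=\theta\Delta_j-\Delta_{j+1}$ and $\Delta_j^T\Delta_{j+1}=(\gamma-\mu_j\beta)L_j$,

$$s_{j+1}=\big(\theta(\beta+\gamma)-\beta+O(\eta)\big)L_j>0,\qquad s_{j+1}-s_j=\big(\theta\gamma-1+O(\eta)\big)L_j<0.$$

For $i>j$ we have $s_{i+1}-s_i=\gamma(s_i-s_{i-1})-\mu_is_i$. Thus the sequence decreases strictly while it is nonnegative, and (10) holds for those indices. The same recurrence can be written as

$$s_{i+1}-\nu s_i=\nu(s_i-\nu s_{i-1})+\big((1-\nu)^2-\mu_i\big)s_i.$$

From the first negative term on, induction gives $s_i<0$ and $s_i\le\nu s_{i-1}$. Then also $(1+\theta)s_i-\theta s_{i-1}\le(1+\theta-\theta/\nu)s_i<0$. This proves (10) for the remaining indices. □

**Lemma 4.4** *If $1/3<\theta<1$, then $\liminf_{\delta\to0}\Omega_\nabla(\delta)^2\log(1/\delta)\ge\Gamma(\theta)$.*

*Proof* Fix $1<\rho<\sqrt R$, and fix $\beta,\eta$ as in Lemma 4.3. Put $\ell=\log(1/\delta)$. Implied constants below may depend on the fixed numbers, but not on $\delta$ or $k$.

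*Step 1: the path.* Let $q=\rho e^{\mathrm i\phi}$, where $\cos\phi=(1+\theta)\rho/(4\theta)$. This is possible because the square of the last expression is less than $\kappa/(2-2\kappa)<1$. Define $\epsilon>0$ by

$$2\epsilon^2=(1+\theta-\theta/q-q)^Tq=(1+\theta)\rho\cos\phi-\theta\cos2\phi-\rho^2=\theta\Big(1-\frac{\rho^2}R\Big).$$

Put $\rho_k=\delta\rho^k/(\rho+\epsilon)$, and let $m$ be the largest integer with $\rho_m\le\ell^{-2}$. Then $m\sim\ell/\log\rho$. For small $\delta$ we may apply Lemma 4.3 with

$$J=\lceil m/\eta\rceil,\qquad L_1=\ell^{-6},\qquad L_{j+1}=\min\Big\{(1+\eta')L_j,\ \frac{1-\eta}{\theta(m+j+1)^2}\Big\}.$$

Set $N=m+J-1$. We work in the orthogonal sum $X\oplus Y$, where $X=\mathbb C\oplus\operatorname{span}\{e_0,\dots,e_m\}$ with $e_j$ orthonormal, and $Y=\mathbb R^{J+1}$. A prime denotes the $X$-component.

The $Y$-component of $x_k$ is $0$ for $k<m$, and $\xi_{k-m}$ for $k\ge m$. In $X$, start from $x_0'=\rho_0\in\mathbb C$ and $x_1'=\rho_0q+\epsilon\rho_0e_0$. Continue by $x_{k+1}'=w_k'-u_k'$, where

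$$u_k'=\rho_0q^k(1+\theta-\theta/q-q)-\epsilon\rho_ke_k,\qquad1\le k<m.$$

For $k=m$, use the same expression plus $(e_{m-2}^Tw_m)e_{m-2}$. For $k>m$, put $u_k'=0$.

Thus $\|x_0\|,\|x_1\|\le\delta$, and the $\mathbb C$-component of $x_k$ is the spiral $\rho_0q^k$ for $k\le m+1$. Since $v_{k+1}'=\theta v_k'-u_k'$, both $x_k'$ and $w_k'$ are $O(\rho_{\min\{k,m\}})$. For $k\le m$, all $e_j$-coordinates of $w_k$ are nonnegative. For $1\le k<m$,

$$e_{k-1}^Tw_i=\begin{cases}0,&i<k,\\(1+\theta)\epsilon\rho_{k-1},&i=k,\\(1+\theta+\theta^2)\epsilon\rho_{k-1},&i=k+1.\end{cases} \tag{11}$$

The extra term in $u_m'$ makes $e_{m-2}^Tx_{m+1}=0$. This coordinate of $x_i$ and $w_i$ is then nonpositive for all $i>m$.

By the choice of $\epsilon$, and because $\xi_0,\xi_1=o(\rho_m)$,

$$\tau_k:=u_k^Tx_{k+1}=(\epsilon^2+o(1))\rho_k^2>0$$

uniformly for $1\le k\le m$. With a large constant $K$ chosen below, define

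$$z_k=-K\rho_ke_{k-1}-\frac{\tau_k}{\epsilon\rho_k}e_k\quad(k\le m),\qquad z_k=x_{k+1}\quad(k>m).$$

*Step 2: the chain.* List the points in the order

$$z_1,\dots,z_m,\quad w_1,\dots,w_{m-1},\quad z_N,w_N,\dots,z_{m+1},w_{m+1},\quad w_m.$$

We check (R2) in four cases.

(i) Consider $z_k$ with $k\le m$. Its predecessors are nonpositive combinations of $e_0,\dots,e_{k-1}$, and these coordinates of $u_k$ are nonnegative. Hence $u_k^Ty\le0<\tau_k=u_k^Tz_k$ for each predecessor $y$, including $0$.

(ii) For $k,j\le m$ we have $p_k^Tz_j\le0$, because the $e_i$-coordinates of $p_k$ are nonnegative. Since $p_1^Tw_1\ge\|w_1\|^2>0$, the condition holds at $w_1$.

(iii) Consider $w_{k+1}$ with $1\le k<m$. Its normal is $p_k=K\rho_ke_{k-1}+O(\rho_k)$, which lies in $X$. By (ii), the predecessors $z_1,\dots,z_m$ are covered once $y=0$ is. For $y=0$ and every other predecessor, $y'=O(\rho_k)$. By (11) and the sentence after it, $e_{k-1}^T(w_{k+1}-y)\ge\theta^2\epsilon\rho_{k-1}$. Therefore

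$$p_k^T(w_{k+1}-y)\ge\big(K\theta^2\epsilon/\rho-O(1)\big)\rho_k^2.$$

The implied constant does not depend on $K$, so we can fix $K$ to make this positive.

(iv) Consider $z_k$ and $w_k$ with $k>m$. Both have normal $u_k=p_k\in Y$. The $Y$-components of the predecessors of $z_k$ all belong to the set in (10), with $j=k-m$. This gives the condition at $z_k$. It holds at $w_k$ because $u_k^Tw_k>u_k^Tz_k$.

*Step 3: the line search.* The equality in (R1) holds by construction. For $k\le m$ we have $\|p_k\|=O(\rho_k)$ and $\|u_k\|\ge\epsilon\rho_k$. For $k>m$ we have $0\ne p_k=u_k=O(1/m)$. So (R1) holds for small $\delta$.

For $k\le m$, the point $w_k-p_k/r$ has a nonzero $\mathbb C$-component, whereas $z_1,\dots,z_k$ have none. For $k=m+j>m$, its $Y$-component has a nonzero coefficient on $\xi_{j-1}$. The $Y$-components of $z_k$ and its predecessors lie in $\operatorname{span}\{\xi_j,\dots,\xi_J\}$. So (R3) holds in both cases.

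*Step 4: the safeguard.* For $k\le m$ we have $\|v_k\|^2=O(\ell^{-4})$. For $k=m+j\le N$ we have $\|v_k\|^2=L_j+O(\ell^{-4})$. Since $N=O(\ell)$, it follows that $\theta\|v_k\|^2\le k^{-2}$ for all $k\le N$ when $\delta$ is small. Hence $\tilde\theta_k=\theta$ along the path, and Lemma 3.3 realizes it as a run counted in $\Omega_\nabla(\delta)$.

The sequence $L_j$ reaches its cap after $O(\log\ell)=o(m)$ steps and then stays on it. Consequently,

$$\|x_{N+1}\|^2\ge Q_J\ge\frac{(2\beta-1)(1-\eta)}{\theta}\sum_{k=m+o(m)}^{m+J}\frac1{k^2}=\frac{(2\beta-1)(1-\eta)}{\theta(1+\eta)}\cdot\frac{\log\rho+o(1)}{\ell}.$$

Take the lower limit as $\delta\to0$. Then let $\eta\to0$, $\beta\to\theta/(1-\theta)$ and $\rho\to\sqrt R$. The constant tends to $\frac12A\log R=\Gamma(\theta)$. □

**Theorem 4.5** *Fix any parameters in (S.0).*

*(i) If $\theta\le1/3$, then $\delta\le\Omega_\nabla(\delta)\le\Omega(\delta)\le\sqrt5\,\delta$.*

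*(ii) If $1/3<\theta<1$, then*

$$\lim_{\delta\to0}\Omega(\delta)^2\log\frac1\delta=\lim_{\delta\to0}\Omega_\nabla(\delta)^2\log\frac1\delta=\Gamma(\theta).$$

*Proof* Since $\|v_1\|\le2\delta$, we have $E_1\le(1+7\theta)\delta^2/(1-\theta)$. For $\theta\le1/3$ this is at most $5\delta^2$, and $E_k$ is nonincreasing by Lemma 4.1. The lower bound in (i) is attained by the starting point.

For (ii), put $\ell=\log(1/\delta)$ and $T=\lfloor2(\ell-\log\ell)/\log R\rfloor$. Since $W$ is positive definite, Lemma 4.2 gives $E_k=O(G_k)=O(R^T\delta^2)=O(\ell^{-2})$ for $k\le T$. The constants depend only on $\theta$. Lemma 4.1 and the safeguard then give, for every $k\ge1$,

$$\|x_k\|^2\le O(\ell^{-2})+A\sum_{j>T}j^{-2}=\frac{\Gamma(\theta)+o(1)}\ell.$$

The matching lower bound is Lemma 4.4. □

For comparison with the next section, we record that no safeguard is needed in case (i). For $\theta<1/3$, this is the argument of [8, 9] combined with the line search argument of [1].

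**Proposition 4.6** *Under Assumption 1, if $\theta\le1/3$, every infinite run of the unsafeguarded method converges to a solution.*

*Proof* Put $V_k=V(x_k,v_k)$. By (3), (8) and (9),

$$V_{k+1}+\|\hat x_{k+1}-x_{k+1}\|^2+\theta\|\hat x_{k+1}-x_k-v_k\|^2\le V_k.$$

The form $V$ is positive definite for these $\theta$. Hence $(x_k)$ is bounded, $\hat x_{k+1}-x_{k+1}\to0$, and $v_{k+1}-v_k\to0$. For each fixed $j$ we have $x_{k+j}-x_k=jv_k+o(1)$, so boundedness forces $v_k\to0$. By (5),

$$\sigma\|\alpha_kd_k\|^2\le\|w_k-\hat x_{k+1}\|\to0.$$

Suppose that $\|h_k\|$ is bounded away from zero. By (6), $\|d_k\|$ is bounded above and away from zero, so $\alpha_k\to0$. Rejection of $\alpha_k/r$ and Lipschitz continuity give $c_0\|h_k\|^2=O(\alpha_k)$, a contradiction. Thus some cluster point is a solution. With the origin at that point, $V_k$ decreases to zero. □

## 5 Examples in fixed dimension

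In Lemma 4.4 the problem depends on $\delta$. We now give two fixed problems for each $\theta\in(1/3,1)$ and each choice of $a,r,\sigma,c_0$. The first is a rotation, the usual test case for inertial methods. It shows that a logarithmic loss of stability does not require ill-conditioning.

**Proposition 5.1** *Let $1/3<\theta<1$, $Tol=0$ and $\theta_k=\tilde\theta_k$. Let $h(x)=\mathrm i\omega x$ on $\mathcal C=\mathbb C$, with $\omega>0$ fixed and small enough. There is $c>0$ such that, for all small $\delta$, the run from $x_0=x_1=\delta$ satisfies $\sup_k|x_k|\ge c/\log(1/\delta)$.*

*Proof* Consider the steps before the first index with $|x_k|>1/k$. Put $\nu_k=v_k/x_k$, $c_1=1$, and $c_k=c_0$ for $k\ge2$. We show by induction that

$$|\nu_k|\le\frac{2a\max\{1,c_0\}}{1-\theta}\,\omega.$$

Up to step $k$, this bound gives $\theta_k=\theta$ and, for $k\ge2$, $|h_k|\le2|h_{k-1}|$. By (6), $d_k=(-c_k+\mathrm is_k)h_k$, where $s_k$ is real and bounded independently of $\omega$. The left side of (5) is $c_k|h_k|^2$ and the right side is $O(|h_k|^3)$, so $\alpha_k=a$.

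The point $x_{k+1}$ is the projection of $w_k$ onto the real line spanned by $z_k=(1-a\omega s_k-\mathrm iac_k\omega)w_k$. Hence

$$x_{k+1}=\big(1-\mathrm iac_k\omega+O(\omega^2)\big)w_k,\qquad\nu_{k+1}=\theta\nu_k-\mathrm iac_k\omega+O(\omega^2).$$

This completes the induction.

After a number of steps independent of $\delta$, we have $\nu_k=-\mathrm i\phi+O(\omega^2)$, where $\phi=ac_0\omega/(1-\theta)$. Then $|v_{k+1}-v_k|=O(\omega^2)|x_k|$. The last term of (9) is zero, so

$$V_{k+1}-V_k=\big((3\theta-1)\phi^2+O(\omega^3)\big)|x_k|^2,\qquad V_k=(1-\theta+O(\omega))|x_k|^2.$$

Thus $|x_k|$ grows geometrically, and it exceeds $1/k$ for some $k=O(\log(1/\delta))$. □

The second example shows that Proposition 4.6 is sharp even for strongly convex minimization.

**Theorem 5.2** *Let $1/3<\theta<1$, and fix any $a,r,\sigma,c_0$ as in (S.0). Let $N\ge5$ be an integer with $\theta(1+2\cos(2\pi/N))>1$. There are $f\in\mathcal F_{N+3}$ and starting points for which the unsafeguarded method, with $h=\nabla f$ and $\mathcal C=\mathbb R^{N+3}$, follows a cycle of $N$ distinct points forever.*

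*Proof* Put $\phi=2\pi/N$. With indices modulo $N$, let

$$x_k=(2,\ e^{\mathrm ik\phi},\ \eta e_k)\in\mathbb R\oplus\mathbb C\oplus\mathbb R^N,$$

and define $w_k,u_k$ as in Lemma 3.3. Then

$$\tau:=u_k^Tx_{k+1}=\eta_0^2-\eta^2,\qquad\eta_0^2:=(1-\cos\phi)\big(\theta(1+2\cos\phi)-1\big)\in(0,1/2].$$

We will take $\eta$ slightly below $\eta_0$, $T$ large, and $\epsilon>0$ small. Put $b=w_N+Tx_1$ and

$$z_k=\frac{\tau u_k}{\|u_k\|^2}\quad(1<k<N),\qquad z_k=w_k-\frac{\|u_k\|^2}{u_k^Tb}\,b\quad(k=1,N).$$

The first iteration of the algorithm has no memory term, so we add an initial step, labelled $*$. Put $w_*=x_1+\epsilon b$ and $z_*=x_1$, so that $u_*=p_*=\epsilon b$. The starting points are $x_N+(x_N-w_*)/\theta$ and $x_N$, and their extrapolation is $w_*$. We apply Lemma 3.3 to the steps $*,1,\dots,N$, with the order

$$z_2,\dots,z_{N-1},\ z_N,\ z_1,\ z_*,\ w_*,\ w_N,\ w_{N-1},\dots,w_1. \tag{12}$$

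*Step 1: the limiting configuration.* First let $\eta=\eta_0$. Then $z_k=0$ for $1<k<N$, and $z_N=-Tx_1$. With $D=\|x_1-x_N\|^2$,

$$x_1^Tw_N=\|x_1\|^2,\qquad x_1^Tw_1=\|x_1\|^2+\tfrac12\theta D,\qquad u_1^Tx_1=\tfrac12(1+\theta)D,$$

$$\|u_k\|^2=\|w_k\|^2-\|x_1\|^2=\theta(1+\theta)D.$$

As $T\to\infty$, we have $b/T\to x_1$ and $z_1\to w_1-2\theta x_1$. In particular, $p_1$ and $p_N$ are positive multiples of $b$ for large $T$.

We claim that $x_1^Tw_j<x_1^Tw_1$ for $j\ne1$. The case $j=N$ is displayed above. Let $\chi=\arg(1+\theta-\theta e^{-\mathrm i\phi})\in(0,\phi)$. The planar contribution to $x_1^Tw_j$ is a fixed positive multiple of $\cos((j-1)\phi+\chi)$. For $1<j<N$ this cosine is less than $\cos\chi$. The $\mathbb R^N$-contribution is also largest at $j=1$, which proves the claim.

Since $D<4\|x_1\|^2$, we also have $x_1^T(w_1-2\theta x_1)<\|x_1\|^2$. Moreover, $b^T(w_N-x_1)=\|u_N\|^2>0$. Taking $T$ large and then $\epsilon$ small, we obtain

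$$\max\{0,b^Tz_N,b^Tz_1\}<b^Tz_*<b^Tw_*<b^Tw_N,\qquad b^Tw_j<b^Tw_1\quad(j\ne1).$$

These are the chain conditions at $z_*,w_*,w_N,w_1$, whose normals are positive multiples of $b$.

For $1<k<N$, the normal of $w_k$ is $w_k$. The points $w_1,\dots,w_N$ are distinct and have equal norms, while $z_*$ and $w_*$ have smaller norms. Also

$$w_k^Tx_1\ge4-(1+2\theta)-\theta\eta^2>0.$$

Hence $w_k^Tz_N<0$, and $w_k^Tz_1<\|w_k\|^2$ for large $T$. So the chain condition holds at $w_k$. At $z_1$ we note that $u_1^T(z_1-z_N)=Tu_1^Tx_1>0$.

For $1<k<N$, condition (R3) says that $(1-1/r)w_k\ne0$. For $k\in\{N,1,*\}$, the convex hull in (R3) lies in $S=\operatorname{span}\{x_1,z_1\}$. The vectors $x_1,w_1,w_N$ are linearly independent, so $b\notin S$. Therefore $w_k-p_k/r=z_k-(1/r-1)p_k\notin S$.

*Step 2: perturbation.* The strict inequalities and the conditions (R3) of Step 1 persist when $\eta$ is slightly below $\eta_0$. Now $\tau>0$. The vectors $u_1,\dots,u_N$ are distinct and have equal norms, so

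$$u_k^Tz_k=\tau>\max\{0,u_k^Tz_j\},\qquad1\le k\le N,\quad1<j<N,\quad j\ne k.$$

These are the remaining chain conditions for (12). The equality in (R1) holds by construction. Multiplying all points by a small positive number gives the inequality in (R1), and preserves (R2) and (R3).

*Step 3: closing the cycle.* Lemma 3.3 gives $f$ for which the method performs the steps $*,1,\dots,N$. Since $p_*$ and $p_1$ are positive multiples of $b$, the vector $h(w_1)$ is parallel to $b$. The direction at step 1 is therefore $-c_0h(w_1)$.

After step $N$, the last two iterates are again $x_N,x_1$, and the last direction is again parallel to $b$. By Remark 3.1, the next direction is again $-c_0h(w_1)$. Steps $1,\dots,N$ now repeat forever. □

For the parameters used in [1] we may take $N=5$, which gives a cycle in $\mathbb R^8$. The safeguard breaks a small cycle only after a long delay.

**Corollary 5.3** *Under the hypotheses of Theorem 5.2, there are constants $L,B,c>0$ with the following property. For every $Tol=\varepsilon\in(0,1/2]$, there are a smooth $f_\varepsilon$ on $\mathbb R^{N+3}$ with $I\preceq\nabla^2f_\varepsilon\preceq LI$, and starting points within $B\varepsilon$ of its minimizer, for which Algorithm 1 with $\theta_k=\tilde\theta_k$ takes at least $c/\varepsilon$ iterations.*

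*Proof* Put $s=2\varepsilon$ and $f_\varepsilon(x)=s^2f(x/s)$, and multiply the run of Theorem 5.2 by $s$. Formula (4) and the update in (S.4) are homogeneous. Accepted steps remain accepted because $s\le1$. Rejected steps remain rejected by the sign statement in Lemma 3.3. The residuals at $w_k$ and $z_k$ are at least $s>Tol$. Finally, $\|v_k\|=O(s)$, so $\tilde\theta_k=\theta$ for $k\le c/\varepsilon$. □

## 6 Conclusion

For $\theta\le1/3$, the boundedness statement of [1] improves to an estimate that is linear in the initial error, and a constant inertial factor needs no safeguard. For every larger $\theta<1$, the best estimate valid over all monotone Lipschitz equations is given asymptotically by (2). Restricting to gradients of smooth strongly convex functions changes neither the threshold nor the constant.

Two questions remain. We have not determined the worst-case excursion when the condition number of $f$ is bounded in advance. We also do not know whether the cycles of Theorem 5.2 can be made to attract an open set of starting points.
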